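# Bayesian or PPAD-Hard: A Dichotomy for Held-Out Routing among Keyed Generalists and Specialists

Claude

*Autonomous unpublished manuscript*

## Abstract

Collaborative language models can combine a shared generalist with private specialists by alternately fitting the experts on training tokens and the routers on held-out tokens. Existing guarantees for this scheme assume contraction or strong regularization. We ask which ways of training the experts allow its fixed points to be found efficiently. We give a complete answer for *keyed* experts, which run a separate copy of one learning rule for each key, under randomized top-1 routing, log loss and random splits of a common corpus. The rule may be any map from unordered samples over finite alphabets to positive predictions. If it is the posterior predictive of some prior, damped alternation finds an $\varepsilon$-approximate fixed point with polynomially many calls to the rule. **For every other rule, finding one is PPAD-hard for a constant $\varepsilon$.** The convergence half needs neither keys nor convexity. Given exact posterior predictions with bounded losses and a solver for the router step, it holds for any architecture, and alternation descends the area under the users' total learning curve.

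## 1 Introduction

Users with little data can benefit from a shared model, provided that each can decide when to rely on it. CoMiGS (Fan et al., 2025) makes this decision token by token. Every user has a private router that combines a shared *generalist* with local *specialists*. The experts learn from training tokens, the routers learn from validation tokens, and the two updates alternate.

The router update treats the experts as frozen. This makes it cheap and local, but it ignores how routing changes what the generalist learns for everyone else. Fan et al. prove convergence when the update maps have a fixed point and contract. They also prove global convergence for a relaxed, strongly regularized linear model whose training and validation sets coincide. They leave open which joint conditions on the two losses produce a fixed point.

We study the scheme with randomized routers and random splits. A fixed point then always exists, and the question becomes whether it can be reached. The deciding property is *reciprocity*: training on token $z'$ changes the loss on token $z$ by the same amount as training on $z$ changes the loss on $z'$. Under reciprocity, all users descend one common objective. Without it, however small the failure, separate copies of the learner can be combined to simulate general games. For log loss, de Finetti's theorem identifies the reciprocal learners as exactly the Bayesian ones.

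Our contributions are the following.

- **A dichotomy.** For keyed experts with top-1 routing, every learning rule is either Bayesian, in which case alternation finds approximate fixed points efficiently, or makes this task PPAD-hard (Theorem 3.2). We also bound the attainable accuracy on both sides (Theorem 3.3).
- **Convergence for any architecture.** With Bayesian experts and bounded losses, damped alternation stops after polynomially many rounds from any initialization. We identify the objective that it descends (Theorem 3.1).
- **Hardness for standard training.** The hard side contains every nonconstant rule that returns a single logistic regression model on a sufficiently rich input set. Hardness also holds for softly gated linear experts with weight decay (Section 4.1).
- **Quality of fixed points.** With Bayesian experts, some fixed points match the best fixed routers in area under the learning curve, and unused specialists cost nothing in the resulting bound (Section 4.4).

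## 2 Related Work

**Alternation in Bi-Level Learning.** Fitting mixture weights on held-out data goes back to Jelinek & Mercer (1980), and first-order DARTS uses the same alternation as CoMiGS (Liu et al., 2019). Dropping the response of the lower level can prevent convergence to a stationary point of the bi-level objective (Likhosherstov et al., 2021). Methods that account for this response reach such points when the lower level is strongly convex (Chen et al., 2023). We study the fixed points of the alternation itself. They resemble the stable points of performative prediction (Perdomo et al., 2020), which are PPAD-hard to find in the worst case (Anagnostides et al., 2026). Our theorem classifies each learning rule separately.

**Exchangeability and Evidence.** Characterizing exchangeability through predictive rules is classical (Fortini et al., 2000), and Lemma C.1(a) is a version with covariates. Fong & Holmes (2020) express the log marginal likelihood as a sum of cross-validation scores. Our area formula is its analogue for independent splits. The gradient form of our potential identity is a version of Fisher's identity.

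**Potential Games.** We use exact and approximate potentials (Monderer & Shapley, 1996; Candogan et al., 2013), averaging over orders (Hart & Mas-Colell, 1989), and a nonconvex Frank–Wolfe argument (Lacoste-Julien, 2016). The closest result in spirit is that of Gopalakrishnan et al. (2014): only generalized weighted Shapley rules guarantee pure equilibria in all cost-sharing games. Our main result concerns the complexity of mixed equilibria, with costs generated by a learning rule.

## 3 Method

### 3.1 Notation and Problem Setup

A corpus of $n$ tokens $z_k=(x_k,y_k)$ is divided among users. User $i$ owns an index set $I_i$ of size $n_i$ and has a finite set $\Phi_i$ of routers. A *profile* $\sigma$ gives each user a distribution $\sigma_i$ on $\Phi_i$.

Fix a training fraction $\tau\in(0,1)$. In one *training run*, each token $k\in I_i$ draws a router $a_k\sim\sigma_i$, called its *tag*, and enters the training set $S$ with probability $\tau$. All draws are independent. The experts are then trained on the tagged tokens of $S$. For $k\notin S$, let $c_k(\phi\mid S)\in[0,L]$ be their loss on token $k$ when it is evaluated with router $\phi$. We consider two classes of experts.

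**Bayesian Experts.** Let $\theta$ collect the parameters of all experts, with prior $\mu$. Let $p_k(\theta,\phi)\le1$ be the likelihood of $y_k$ under its owner's model with router $\phi$. The architecture is arbitrary, and gating may be soft or hard. The experts predict by posterior averaging:

$$
m(S)=\int\prod_{k\in S}p_k(\theta,a_k)\,d\mu(\theta),\qquad
c_k(\phi\mid S)=-\log\frac{m(S+(k,\phi))}{m(S)}. \tag{1}
$$

**Keyed Experts.** Fix finite sets $\mathcal X,\mathcal Y$. A *learner* $q$ assigns a strictly positive distribution $q(\cdot\mid x,S)$ on $\mathcal Y$ to each $x\in\mathcal X$ and each finite multiset $S$ of pairs. Its loss on $z=(x,y)$ is $c(z\mid S)=-\log q(y\mid x,S)$. Examples include smoothed counts and a neural network trained by full-batch gradient descent from a fixed initialization.

We call $q$ *Bayesian* if there is a prior $\mu$ over conditional distributions $\theta(y\mid x)$ such that

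$$
q(y\mid x,S)=\frac{m(S+(x,y))}{m(S)},\qquad m(S)=\int\prod_{(x',y')\in S}\theta(y'\mid x')\,d\mu(\theta).
$$

In a *keyed instance*, each token also carries a key, such as a topic or an $n$-gram history. Each expert runs a separate copy of $q$ for each key. There is one generalist, and users may have private specialists. A router sends each token to one available expert, whose copy for that key trains on it or scores it. Routers are listed explicitly. The *load* is the largest number of tokens sharing a key.

Our hard instances are *basic*. One user, numbered $0$, has only the generalist. Every other user has one specialist and $\Phi_i=\{\pm1\}$. Each token carries a feature $h\in\{\pm1\}$ and goes to the generalist exactly when $\phi h=1$. Thus $\sigma_i$ amounts to sampling from a one-parameter softmax gate on $h$.

### 3.2 The Bi-Level Objective and Its Equilibria

Define the held-out losses

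$$
\ell_k(\phi;a)=\mathbb E\big[c_k(\phi\mid S)\,\big|\,k\notin S,\ a\big],\qquad
V_i(\phi;\sigma)=\frac1{n_i}\sum_{k\in I_i}\mathbb E_{a\sim\sigma}\,\ell_k(\phi;a).
$$

The first argument is the router used for validation. The second describes how the experts were trained, and $\ell_k$ does not depend on $a_k$. We extend both functions linearly to distributions in the first argument. The bi-level objective is

$$
C_\tau(\sigma)=\sum_i n_iV_i(\sigma_i;\sigma).
$$

**Definition (Equilibrium).** A profile $\sigma$ is an *$\varepsilon$-equilibrium* if

$$
V_i(\sigma_i;\sigma)\le V_i(\phi;\sigma)+\varepsilon\qquad\text{for all } i\text{ and }\phi\in\Phi_i .
$$

For $\varepsilon=0$, this is the fixed-point condition of the alternation: the routers are optimal for the experts that they trained. Exact equilibria exist by Kakutani's theorem.

### 3.3 The Algorithm

Each round trains the experts on fresh random splits of the corpus. Every user then minimizes their own validation loss with the experts frozen. A user who gains enough moves a small amount of probability to the minimizer. Algorithm 1 in Appendix A gives the details. It never differentiates through training.

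### 3.4 Convergence and Hardness Results

**Theorem 3.1 (Convergence for Bayesian Experts).** *Let the experts satisfy (1), with losses at most $L$, and let $0<\varepsilon\le L$. From any initial profile, with probability at least $1-\beta$, Algorithm 1 stops at an $\varepsilon$-equilibrium within $1+16n^2L^2/\varepsilon^2$ rounds, and every update decreases*

$$
\mathcal A_\tau(\sigma):=\mathbb E[-\log m(S)]=\int_0^\tau C_t(\sigma)\,dt. \tag{2}
$$

*For fixed $\tau$, the number of training runs is polynomial in $n$, $L/\varepsilon$ and $\log(\sum_i|\Phi_i|/\beta)$.*

Each user looks only at their own validation loss, yet every update improves the total learning curve of all users, measured by its area. The theorem counts training runs and router minimizations, whose individual cost depends on the architecture.

Our main result shows that, for keyed experts, the Bayesian assumption cannot be weakened.

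**Theorem 3.2 (Dichotomy).** *Fix $\tau\in(0,1)$ and a learner $q$.*

*(a) If $q$ is Bayesian, Algorithm 1 finds an $\varepsilon$-equilibrium of any keyed instance with probability at least $0.99$. Its running time, counting an evaluation of $q$ as one step, is polynomial in the instance size and $1/\varepsilon$.*

*(b) Otherwise, there are constants $b$ and $\varepsilon>0$ such that finding an $\varepsilon$-equilibrium of a basic instance of load at most $b$ is PPAD-hard.*

Suppose that PPAD, the complexity class of Nash equilibria, has no randomized polynomial-time algorithm. Then an efficiently computable learner admits an efficient algorithm for these equilibria if and only if it is Bayesian. No change of step size or update schedule avoids part (b).

The dichotomy has a quantitative form. For a multiset $B$, let $\bar c(z\mid B)=\mathbb E\,c(z\mid S)$, where $S$ keeps each element of $B$ independently with probability $\tau$. Define the influence of $z'$ on $z$ by

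$$
J(z,z';B)=\bar c(z\mid B+z')-\bar c(z\mid B).
$$

For $b\ge2$, taking maxima over all $z,z'$ and $|B|\le b-2$, set

$$
\Delta_b=\max|J(z,z';B)-J(z',z;B)|,\qquad
\Gamma_b=\max|J(z,z';B)+J(z',z;B)|.
$$

**Theorem 3.3 (Attainable Accuracy).** *There is an absolute constant $c_0>0$ with the following property. Fix $\tau$, $q$ and $b$, and consider keyed instances of load at most $b$.*

*(a) For each fixed $\varepsilon>(b-1)\Delta_b$, Algorithm 1 finds an $\varepsilon$-equilibrium in randomized polynomial time.*

*(b) For $0<\varepsilon\le c_0\min\{\Delta_b,\Gamma_b\}$, the problem is PPAD-hard, even on basic instances.*

The proofs are in Appendices B and C.

## 4 Consequences for Collaborative Training

The results of this section are proved in Appendix D.

### 4.1 Point Estimates

Additive smoothing of counts is Bayesian, with a Dirichlet prior. In logistic regression with weights shared across inputs, no choice of regularizer or optimizer has this property.

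**Proposition 4.1 (Logistic Experts).** *Let $\mathcal Y=\{0,1\}$, and let the finite set $\mathcal X\subset\mathbb R^d$ contain $re_j$ for $r=1,2,3,4$ and every coordinate vector $e_j$. Suppose that $q(1\mid x,S)=\operatorname{sigmoid}\langle w(S),x\rangle$ for a nonconstant map $w$. Then $q$ is not Bayesian, so Theorem 3.2(b) applies.*

Hardness also holds with soft gates, in a multi-user version of the linear model of Fan et al. Modify basic instances as follows. Inputs and labels are real, and each expert has one weight per key. A router $\phi\in[-1,1]$ sets $\pi=(1+\phi h)/2$ and predicts $x(\pi\theta^G+(1-\pi)\theta^S_i)$, using the weights for the token's key. User $0$ has $\pi=1$. The loss is half the squared error, and the experts jointly minimize the total training loss plus $\frac\alpha2\|\theta\|^2$.

**Proposition 4.2 (Softly Gated Linear Experts).** *For all $\alpha>0$ and $\tau\in(0,1)$, finding an $\varepsilon$-equilibrium of this model is PPAD-hard for some constant $\varepsilon>0$.*

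The ridge solution is the mean of a Gaussian posterior. If validation uses the full predictive density, including its variance, then Theorem 3.1 applies on any finite grid of routers.

### 4.2 Deterministic Fixed Points

Call a keyed instance *sparse* if no user with more than one router owns two tokens with the same key. For these instances, the existence question of Fan et al. has an exact answer that needs no complexity assumption.

**Proposition 4.3 (Shared Optima).** *A learner is Bayesian if and only if every sparse instance has an exact equilibrium with deterministic routers. For any other learner, a counterexample needs at most three users.*

Identically distributed training and validation data therefore do not guarantee a deterministic fixed point.

### 4.3 Fixed Splits and Distribution Shift

In practice the split is often drawn once. For a fixed set $S$ of training indices, define

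$$
V_i^S(\phi;\sigma)=\frac1{(1-\tau)n_i}\sum_{k\in I_i\setminus S}\mathbb E_{a\sim\sigma}\,c_k(\phi\mid S).
$$

**Proposition 4.4 (One Random Split).** *Let $\sigma$ be an $\varepsilon$-equilibrium of a keyed instance of load at most $b$, and draw $S$ independently. With probability at least $1-\beta$, every user $i$ satisfies the equilibrium condition for $V^S$ with tolerance*

$$
\varepsilon+\frac L{1-\tau}\sqrt{\frac{2b\log(2\sum_j|\Phi_j|/\beta)}{n_i}} .
$$

*Theorem 3.2(b) also holds for $V^S$ with one random split, under randomized reductions.*

To model a target distribution that differs from the training distribution, multiply each $\ell_k$ in $V_i$ by a validation weight.

**Proposition 4.5 (Distribution Shift).** *Fix $\gamma>0$ and allow validation weights in $\{1,1+\gamma\}$. For every learner whose predictions depend on its data, including Bayesian learners, finding an $\varepsilon$-equilibrium of a basic instance is PPAD-hard for some constant $\varepsilon>0$.*

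### 4.4 Resource Heterogeneity

**Proposition 4.6 (Efficient Equilibria).** *For Bayesian experts, let $\sigma^t$ minimize $\mathcal A_t$. Then $\sigma^t$ is an exact equilibrium at training fraction $t$. For all routers $(\phi_i)$ and every distribution $Q$ on expert parameters,*

$$
\int_0^\tau C_t(\sigma^t)\,dt=\min_\sigma\int_0^\tau C_t(\sigma)\,dt
\le\tau\,\mathbb E_{\theta\sim Q}\sum_i\sum_{k\in I_i}\log\frac1{p_k(\theta,\phi_i)}+\mathrm{KL}(Q\|\mu).
$$

When $Q$ and $\mu$ are products over experts, the divergence charges for the generalist once across all users. A specialist that the comparison routers do not use can keep its prior and contributes zero. Extra local capacity therefore does not worsen the bound. Algorithm 1 is not guaranteed to find these particular equilibria.

## 5 Conclusions

For keyed experts, held-out routing is tractable under Bayesian prediction and PPAD-hard under every other learning rule. In the tractable case, private routing decisions descend a common objective, and this remains true for arbitrary architectures.

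The hardness is a worst-case statement about equilibria. It uses separate copies of the learner, and it does not exclude convergence on a particular corpus or methods that differentiate through training. A classification for a single dense generalist without keys remains open.

## Impact Statement

This work is theoretical and provides no privacy or robustness guarantees. Its common objective is a sum over users, so improving it need not benefit each of them.

## A The Algorithm

**Algorithm 1 (Damped Alternation).** The inputs are a profile $\sigma$, a tolerance $\varepsilon$, a margin $\delta$, a step size $\eta$ and a number of runs $R$. Repeat the following steps.

1. Perform $R$ independent training runs under $\sigma$.
2. Each user forms $\hat V_i(\phi)$, the average over these runs of $\frac1{(1-\tau)n_i}\sum_{k\in I_i\setminus S}c_k(\phi\mid S)$, and finds a minimizer $\phi_i$.
3. Each user with $\hat V_i(\sigma_i)-\hat V_i(\phi_i)>\varepsilon-\delta/4$ sets $\sigma_i\leftarrow(1-\eta)\sigma_i+\eta\mathbf 1_{\phi_i}$.
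4. If no user moved, return $\sigma$.

## B Convergence of the Alternation

### B.1 Descent under an Approximate Potential

A function $P$ from tag vectors to $[0,nL]$ is an *$\omega$-potential* if, for all $k,a,\phi,\phi'$,

$$
\big|P(\phi,a_{-k})-P(\phi',a_{-k})-\ell_k(\phi;a)+\ell_k(\phi';a)\big|\le\omega. \tag{3}
$$

**Lemma B.1.** *Suppose that an $\omega$-potential exists, that each $\ell_k$ depends on at most $b$ tags, and that $\omega<\varepsilon\le L$. Set*

$$
\delta=\varepsilon-\omega,\quad \eta=\frac\delta{4bL},\quad T=1+\Big\lfloor\frac{16nbL^2}{\delta^2}\Big\rfloor,\quad
R=\Big\lceil\frac{32L^2}{(1-\tau)^2\delta^2}\log\frac{2T\sum_i|\Phi_i|}\beta\Big\rceil.
$$

*With probability at least $1-\beta$, Algorithm 1 returns an $\varepsilon$-equilibrium within $T$ rounds, and every update decreases $\Psi(\sigma)=\mathbb E_{a\sim\sigma}P(a)$.*

*Proof.* Each run gives an unbiased estimate of $V_i(\phi;\sigma)$ in $[0,L/(1-\tau)]$. By Hoeffding's inequality and a union bound, with probability at least $1-\beta$, all estimates in the first $T$ rounds have error at most $\delta/8$. We work on this event.

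A user who does not move can gain at most $\varepsilon$, so the output is an $\varepsilon$-equilibrium. A user who moves has true gain

$$
V_i(\sigma_i;\sigma)-V_i(\phi_i;\sigma)>\varepsilon-\delta/2=\omega+\delta/2. \tag{4}
$$

Let $U$ be the set of moving users, and let $n_U\ge1$ be their total number of tokens. Let $\sigma(u)$ be the profile obtained with step size $u$. The expectation of $P$ is multilinear in the laws of the individual tags. Differentiating and applying (3) gives

$$
\frac d{du}\Psi(\sigma(u))\le\omega n_U+\sum_{i\in U}\sum_{k\in I_i}\mathbb E_{a\sim\sigma(u)}\big[\ell_k(\phi_i;a)-\ell_k(\sigma_i;a)\big], \tag{5}
$$

with equality when $\omega=0$.

Each bracket lies in $[-L,L]$ and depends on at most $b$ tags. The joint laws of these tags under $\sigma(u)$ and $\sigma$ are within total variation distance $bu$. By (4), the right side of (5) is therefore at most $n_U(-\delta/2+2bLu)$. Integrating over $[0,\eta]$ yields

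$$
\Psi(\sigma(\eta))-\Psi(\sigma)\le n_U\Big(-\frac{\delta\eta}2+bL\eta^2\Big)\le-\frac{\delta^2}{16bL}.
$$

Since $\Psi\in[0,nL]$, at most $T-1$ rounds contain a move. ∎

Rounding the losses to accuracy $\delta/16$ is harmless after increasing $R$ by a constant factor. If $\varepsilon>L$, every profile is an $\varepsilon$-equilibrium.

### B.2 Bayesian Experts

*Proof of Theorem 3.1.* Set $P(a)=\tau^{-1}\mathbb E[-\log m(S)\mid a]$. Adding tokens one at a time in (1) gives $0\le-\log m(S)\le|S|L$, so $P\in[0,nL]$. Conditioning on whether $k\in S$ gives

$$
P(\phi,a_{-k})=\tau^{-1}\mathbb E[-\log m(S\setminus k)\mid a]+\ell_k(\phi;a). \tag{6}
$$

The first term does not depend on $\phi$, so $P$ is a $0$-potential. Apply Lemma B.1 with $b=n$, noting that $\mathcal A_\tau=\tau\Psi$.

To prove (2), give each token its own inclusion probability. Then $\mathbb E[-\log m(S)]$ is multilinear in these probabilities. Its $k$th partial derivative is $\mathbb E\,c_k(a_k\mid S\setminus k)$. Summing along the diagonal gives $\partial_t\mathcal A_t=C_t$, and $\mathcal A_0=0$. ∎

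**Remark.** Consider deterministic routers with continuous parameters, and suppose that $m$ is differentiable in the tags. Equation (6) and the chain rule give

$$
\nabla_{\phi_i}\mathcal A_\tau(\phi)=\tau n_i\,\nabla_\psi V_i(\psi;\phi)\big|_{\psi=\phi_i}.
$$

Gradient steps on the validation loss with frozen Bayesian experts are thus rescaled stochastic gradient steps on (2).

*Proof of Theorem 3.2(a).* Give every copy of $q$ an independent parameter with prior $\mu$. The keyed instance then satisfies (1), and it remains to bound $L$.

Since $q$ is positive, the multiset containing every pair once has positive evidence. Hence, for some $\rho>0$, the prior gives positive mass to conditional distributions whose entries are all at least $\rho$. It follows that $c(z\mid S)\le-\log m(S+z)=O(|S|+1)$. Theorem 3.1 applies with $L=O(n)$, and the router step is solved by enumeration. ∎

### B.3 Arbitrary Keyed Experts

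*Proof of Theorem 3.3(a).* Let $L$ be the maximum of $c(z\mid S)$ over $|S|\le b-1$. For a multiset $B$, let $H(B)$ be the average over its orderings of

$$
\sum_r\bar c(z_r\mid z_1+\dots+z_{r-1}).
$$

Swapping two adjacent elements $z,z'$ after a prefix $B'$ changes this sum by $J(z,z';B')-J(z',z;B')$. In a random ordering of $B+z$, moving $z$ to the end takes $|B|/2$ swaps on average and leaves a uniform ordering of $B$. For $|B|\le b-1$, we obtain

$$
|H(B+z)-H(B)-\bar c(z\mid B)|\le(b-1)\Delta_b/2. \tag{7}
$$

A tag vector $a$ assigns a multiset of tokens to each copy of the learner, before the split. Let $P(a)\in[0,nL]$ be the sum of $H$ over these multisets.

We have $\ell_k(\phi;a)=\bar c(z_k\mid B)$, where $B$ consists of the other tokens assigned to the copy selected by $\phi$. Changing one tag affects at most two copies. By (7), $P$ is a $(b-1)\Delta_b$-potential, and Lemma B.1 applies. ∎

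## C Hardness for Non-Bayesian Learners

### C.1 Reciprocity

We use de Finetti's theorem for partial exchangeability (Aldous, 1985, Section 3). Let $(Y_{x,r})_{x\in\mathcal X,\,r\ge1}$ be a $\mathcal Y$-valued array whose law is invariant under finite permutations within each row separately. Then there is a random conditional distribution $\theta$ such that, given $\theta$, the entries are independent and $Y_{x,r}\sim\theta(\cdot\mid x)$.

**Lemma C.1.** *(a) A learner is Bayesian if and only if $\Delta_b=0$ for all $b$. (b) If its predictions depend on its data, then $\Gamma_b>0$ for some $b$.*

*Proof.* Let $D(z,z';S)=c(z\mid S+z')-c(z\mid S)$. Then $J(z,z';B)=\tau\,\mathbb E\,D(z,z';S)$, where $S$ is the random submultiset of $B$.

Fix a sign. Suppose that $D(z,z';S)\pm D(z',z;S)\ne0$ for some $S$, and choose such an $S$ of minimum size. At $B=S$, the corresponding combination of $J$ is $\tau^{|S|+1}$ times this value. Hence all $\Delta_b$ vanish exactly when $D$ is symmetric, and all $\Gamma_b$ vanish exactly when $D$ is antisymmetric.

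(a) For a Bayesian learner,

$$
D(z,z';S)=\log\frac{m(S+z)\,m(S+z')}{m(S)\,m(S+z+z')},
$$

which is symmetric. Conversely, suppose that $D$ is symmetric, and define

$$
m(z_1,\dots,z_r)=\prod_{l=1}^r q(y_l\mid x_l,\ z_1+\dots+z_{l-1}).
$$

This product is invariant under adjacent swaps, and hence under all permutations. Summing over the last label removes the last factor. By symmetry, any label can be summed out in this way.

The products are therefore consistent finite-dimensional laws for an array $(Y_{x,r})$, and this array is invariant under permutations within rows. De Finetti's theorem gives the integral representation of $m$. By construction, $q(y\mid x,S)=m(S+(x,y))/m(S)$.

(b) Choose $S$ such that adding some token changes a prediction, and put $\nu(x,y)=q(y\mid x,S)>0$. Then

$$
\sum_{z,z'}\nu(z)\nu(z')D(z,z';S)=\sum_{z'}\nu(z')\sum_x\mathrm{KL}\big(q(\cdot\mid x,S)\,\|\,q(\cdot\mid x,S+z')\big)>0.
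$$

An antisymmetric $D$ would make the left side zero. ∎

### C.2 From Links to Games

Rubinstein (2018) proves that, for some constant accuracy, finding an approximate Nash equilibrium is PPAD-hard in polymatrix games with payoffs in $[0,1]$, degree at most three and two actions per player. Write the actions as $\pm1$, discard terms that do not involve a player's own action, and rescale and round the coefficients. This gives the following form.

There are a constant $\varepsilon_0>0$ and a finite set $\mathcal G\subset[-1,1]$ for which the following problem is PPAD-hard. The input is a graph of degree at most three on $N$ players, with coefficients $G_{i0}\in\mathcal G$ and $G_{ij}\in\mathcal G$ for neighbors $j$ of $i$. The task is to find $s\in[-1,1]^N$ such that

$$
s_ig_i+|g_i|\le\varepsilon_0\quad\text{for all }i,\qquad g_i=G_{i0}+\sum_{j\sim i}G_{ij}s_j. \tag{8}
$$

Identify players with users. Assume that $\{\pm1\}\subseteq\Phi_i\subseteq[-1,1]$, let $s_i$ be the mean of $\sigma_i$, and put $s_0=1$.

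Given constants $\lambda>0$ and $M$, a *link of strength $\rho$ from $j$ to $i$* is a collection of tokens on fresh keys, owned by $i$, $j$ and $0$, with the following properties.

- Each user other than $0$ owns at most $8M$ of its tokens.
- It adds $M\lambda\rho\,\phi s_j$ to $n_iV_i(\phi;\sigma)$. If $j\neq0$, it adds zero to $n_jV_j(\phi;\sigma)$. Both statements hold up to a term independent of $\phi$ and an error of at most $\varepsilon_0M\lambda/28$.

**Lemma C.2.** *Suppose that, for some $\lambda$ and $M$, links of every strength in $\mathcal G$ exist, including links from user $0$. Then finding an $(\varepsilon_0\lambda/112)$-equilibrium is PPAD-hard.*

*Proof.* Insert one link for each coefficient $G_{ij}$. Only finitely many link types are needed, so the construction takes polynomial time. Each player belongs to at most seven links. Hence $n_i\le56M$, and $n_iV_i(\phi;\sigma)$ equals $M\lambda\phi g_i$ up to a term independent of $\phi$ and an error of at most $\varepsilon_0M\lambda/4$.

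In an $\varepsilon$-equilibrium, comparing $\sigma_i$ with the better of $\pm1$ gives

$$
M\lambda(s_ig_i+|g_i|)\le56M\varepsilon+\varepsilon_0M\lambda/2. \tag{9}
$$

A player who receives no tokens satisfies (9) with any $s_i$. Taking $\varepsilon=\varepsilon_0\lambda/112$ yields (8). ∎

### C.3 Constructing the Links

*Proof of Theorem 3.3(b).* Fix $z,z',B$ with $|B|\le b-2$, and a sign $\xi$. A *gadget* uses two fresh keys. On each key, user $0$ owns a copy of $B$, user $i$ owns one token $z$, and user $j$ owns one token $z'$. The router features of the last two tokens are $(1,\xi)$ on the first key and $(-1,-\xi)$ on the second.

Evaluate user $i$ with router $\phi$. Exactly one of their two tokens goes to the generalist. On that key, user $j$'s token is tagged for the generalist with probability $(1+\xi\phi s_j)/2$. User $i$'s other token goes to a specialist that has no other data for its key. The total held-out loss is therefore

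$$
\bar c(z\mid B)+c(z\mid\varnothing)+J(z,z';B)\,\frac{1+\xi\phi s_j}2 .
$$

The same calculation applies to user $j$. Write $J=J(z,z';B)$ and $J'=J(z',z;B)$. The coefficients of $\phi s_j$ for user $i$ and of $\phi s_i$ for user $j$ form the pair $\frac\xi2(J,J')$. Exchanging $z$ and $z'$ gives $\frac\xi2(J',J)$.

Combine a gadget with its exchanged version, using opposite or equal signs. Choosing $z,z',B$ to attain the respective maxima produces two kinds of *blocks*, with coefficient pairs

$$
\pm\frac{\Delta_b}2(1,-1)\qquad\text{and}\qquad\pm\frac{\Gamma_b}2(1,1). \tag{10}
$$

Each block uses four tokens of each of $i$ and $j$.

Let $\lambda=\min\{\Delta_b,\Gamma_b\}>0$. For strength $\rho$, take $\lfloor|\rho|M\lambda/\Delta_b\rfloor$ blocks of the first kind and $\lfloor|\rho|M\lambda/\Gamma_b\rfloor$ of the second, all with the sign of $\rho$. This uses at most $8M$ tokens of each of $i$ and $j$. The resulting pair is $(M\lambda\rho,0)$, with error at most $(\Delta_b+\Gamma_b)/2$ in each entry. For a sufficiently large constant $M$, it is a link.

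For a link from user $0$, give user $0$ the tokens of $j$ whose feature is $+1$, and delete the other tokens of $j$. This reproduces $s_j=1$. The instance is basic and has load at most $b$. Lemma C.2 proves the claim with $c_0=\varepsilon_0/112$. ∎

*Proof of Theorem 3.2(b).* A learner that ignores its data is Bayesian, with a point-mass prior. So Lemma C.1 shows that a non-Bayesian learner has some $\Delta_b>0$ and some $\Gamma_b>0$. Both quantities are nondecreasing in $b$, so they are positive for a common $b$. Apply Theorem 3.3(b). ∎

## D Proofs for Section 4

### D.1 Point Estimates

*Proof of Proposition 4.1.* Suppose that $q$ is Bayesian. For every $S$ and $x'$, averaging over the next label gives

$$
q(1\mid x,S)=\sum_yq(y\mid x',S)\,q(1\mid x,S+(x',y)).
$$

Fix a coordinate $j$. Put $u=w_j(S)/2$, $u_y=w_j(S+(x',y))/2$ and $p=q(1\mid x',S)\in(0,1)$. Taking $x=re_j$ and using that $\tanh$ is odd, we get

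$$
\tanh(ur)=p\tanh(u_1r)+(1-p)\tanh(u_0r) \tag{11}
$$

for the nine integers $|r|\le4$.

Multiply the difference of the two sides by the three hyperbolic cosines. The result is a combination of at most eight real exponentials in $r$. A nonzero combination has at most seven real zeros, by induction and Rolle's theorem. Thus (11) holds for all real $r$.

If $u>0$, letting $r\to\infty$ shows that $u_0,u_1>0$. The expansion $1-\tanh(vr)\sim2e^{-2vr}$ then forces $u_0=u_1=u$. The case $u<0$ is symmetric. So a nonzero coordinate never changes when a token is added.

If $u=0$, the same limit shows that $u_0,u_1$ are both zero or have opposite signs. In the second case neither can change again. Then $w_j(S+(x',0)+(x',1))/2$ equals both of them, a contradiction. Hence $w$ is constant, contrary to the hypothesis. ∎

*Proof of Proposition 4.2.* Training separates over keys. If a key has exactly one training token $(x,y)$, with gate $\pi$, its generalist weight is

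$$
\theta^G=\frac{\pi xy}{\alpha+x^2(\pi^2+(1-\pi)^2)}.
$$

The specialists of all other users have weight zero on that key.

Fix a small rational $\zeta>0$ and a sign $\xi$. On a fresh key, give user $i$ the token $(1/\zeta,-\xi/\zeta)$ and user $j$ the token $(\zeta,\zeta)$.

If $i$'s token is held out and $j$'s is in training, the prediction is $\zeta\pi_i\pi_j/\alpha+O(\zeta^3)$. If both are held out, it is zero. User $i$'s expected held-out loss is thus

$$
\frac1{2\zeta^2}+\frac{\xi\tau}\alpha\pi_i\pi_j+O(\zeta^2).
$$

If $j$'s token is held out, then $|\theta^G|\le2$, so user $j$'s loss is $O(\zeta^2)$. These estimates are uniform in the gates.

Use two such keys, with router features $(1,1)$ and $(-1,-1)$. Up to a constant and an error $O(\zeta^2)$, they add $\xi\lambda\phi s_j$ to user $i$'s loss, where $\lambda=\tau/(2\alpha)$.

Take $\lfloor|\rho|M\rfloor$ copies, with $\xi$ the sign of $\rho$. The error is at most $\lambda+O(M\zeta^2)$, so this is a link for large $M$ and small $\zeta$. For a link from user $0$, give user $0$ the token of $j$ on the first key and delete $j$'s token on the second. Apply Lemma C.2. ∎

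### D.2 Deterministic Fixed Points

*Proof of Proposition 4.3.* Let $q$ be Bayesian, and consider a sparse instance. Starting from a deterministic profile $\sigma$, change user $i$'s tags from $\phi$ to $\phi'$ one at a time. Their tokens have distinct keys, so none of their losses depends on their other tags. By (6), the total change in $P$ is

$$
n_i\big(V_i(\phi';\sigma)-V_i(\phi;\sigma)\big).
$$

A deterministic profile that minimizes $P$ is therefore an equilibrium.

If $q$ is not Bayesian, take one block of the first kind in (10), with $\Delta_b>0$. One user strictly prefers to match the other's sign, and the other strictly prefers to differ. This sparse instance has no deterministic equilibrium. ∎

### D.3 Fixed Splits and Distribution Shift

*Proof of Proposition 4.4.* The variable $V_i^S(\phi;\sigma)$ has mean $V_i(\phi;\sigma)$ and is a sum of independent terms, one per key. If user $i$ has $r\le b$ tokens on a key, its term lies in $[0,rL/((1-\tau)n_i)]$. The squared ranges sum to at most $bL^2/((1-\tau)^2n_i)$. Hoeffding's inequality and a union bound over users and routers give the first claim.

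For hardness, repeat every link of Appendix C.3 $K$ times, which replaces $M$ by $KM$. The function $n_i(V_i^S-V_i)$ depends only on $\phi\in\{\pm1\}$ and the means of at most three neighbors, and it is affine in each mean. Its largest absolute value is therefore attained at one of at most sixteen corners.

By Hoeffding's inequality, with probability at least $0.99$, these deviations are $O(\sqrt{KM\log(2N)})$ for all users. For a suitable $K=O(\log(2N))$, they are at most $\varepsilon_0KM\lambda/8$. This adds at most $\varepsilon_0KM\lambda/4$ to the right side of (9). Halving $\varepsilon$ again yields (8). ∎

*Proof of Proposition 4.5.* By Lemma C.1(b), some $\Gamma_b$ is positive. Take a block of the second kind in (10), and give user $i$'s tokens validation weight $1+\gamma$. Add an unweighted block of the same kind and the opposite sign. Together they have coefficient pair $\pm(\gamma\Gamma_b/2,0)$ and use eight tokens of each of $i$ and $j$.

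For large $M$, taking $\lfloor|\rho|M\rfloor$ copies gives a link with $\lambda=\gamma\Gamma_b/2$. Links from user $0$ are obtained as in Appendix C.3. Apply Lemma C.2. ∎

### D.4 Efficient Equilibria

*Proof of Proposition 4.6.* By (5) with $\omega=0$, the derivative of $\mathcal A_t$ when user $i$ moves toward $\phi$ is

$$
t\,n_i\big(V_i(\phi;\sigma)-V_i(\sigma_i;\sigma)\big),
$$

with $V_i$ evaluated at training fraction $t$. At a minimizer this derivative is nonnegative, so $\sigma^t$ is an equilibrium.

Let $\mathcal A^*(t)=\min_\sigma\mathcal A_t(\sigma)$. By (2), this function is $nL$-Lipschitz and vanishes at zero. The function $u\mapsto\mathcal A_u(\sigma^t)-\mathcal A^*(u)$ is nonnegative and vanishes at $u=t$. Wherever $\mathcal A^*$ is differentiable, its derivative therefore equals $C_t(\sigma^t)$. Integration proves the equality.

Finally, fix the routers $(\phi_i)$. For every training set $S$, the Gibbs variational inequality gives

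$$
-\log m(S)\le\mathbb E_{\theta\sim Q}\sum_{k\in S}\log\frac1{p_k(\theta,a_k)}+\mathrm{KL}(Q\|\mu).
$$

Each token belongs to $S$ with probability $\tau$. Taking expectations proves the inequality. ∎
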